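\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Sharp Noise Thresholds for Convex Smooth Separable NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In smooth separable nonnegative matrix factorization (SSNMF), each of the $r$ basis vectors occurs several times among the noisy data points, and one wants to find all these occurrences. Pan, Leplat, Ng and Gillis introduced a convex model for this task. Their guarantee requires a noise level $\epsilon<\kappa(1-\beta)/(18p_M^2\tilde r)$, where $\kappa$ is the conditioning of the basis, $1-\beta$ is the margin of the mixed points, $p_M$ is the largest multiplicity, and $p_M\tilde r\ge r$. We prove that the same model succeeds whenever
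\[
\epsilon\le\frac{\kappa(1-\beta)}{2(1+2\kappa-\kappa\beta)(p_M+3)},
\]
whatever the rank. For all $\kappa$ and $\beta$, this is the exact threshold as $p_M\to\infty$, including the constant, and no $\ell_q$ objective with $1<q<\infty$ does better. We then tighten the constraints. The resulting convex model returns all the clusters exactly for $\epsilon<\kappa(1-\beta)/4$, for any rank and any multiplicities. No algorithm can improve the constant $1/4$.
\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a data matrix $M\in\mathbb R^{m\times n}$ by a product $WH$, where the $r$ columns of $W$ are basis vectors and $H\ge0$ holds the mixing weights. The problem is NP-hard~\cite{Vav}. It becomes tractable when each basis vector appears, up to noise, as a column of $M$~\cite{AGKM}. This is the setting of separable NMF (SNMF). We call such columns \emph{pure} and the other columns \emph{mixed}.

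A hyperspectral image usually has many pure pixels per material, and averaging them reduces random noise. Smooth separable NMF (SSNMF) is built on this fact~\cite{BK,NGK}. Its task is harder than that of SNMF, because one wants all the pure columns and their partition into clusters, without knowing the cluster sizes.

Pan, Leplat, Ng and Gillis~\cite{PLNG} proposed a convex model for SSNMF. Their main theorem states that the large diagonal entries of its solution are exactly those of the pure columns. However, the noise it allows decreases with the rank, and as fast as $p_M^{-2}$ with the size $p_M$ of the largest cluster. We determine how much of this loss is due to the analysis, how much to the model, and how much to the problem.

\paragraph{Contribution and outline}
We obtain the following results.
\begin{enumerate}
\item The model of~\cite{PLNG} identifies all pure columns up to a noise level of order $\kappa(1-\beta)/p_M$, independently of the rank (Theorem~\ref{th:main}).
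\item This bound is asymptotically exact, with its constant, for every $\kappa$, every $\beta$ and every $\ell_q$ objective with $1<q<\infty$ (Theorem~\ref{th:sharp} and Corollary~\ref{cor:limit}). For worst-case recovery, this answers the question about the choice of objective in~\cite[Remark~1]{PLNG}.
\item A convex model with the same variables and objective, but a smaller feasible set, recovers the clusters exactly for $\epsilon<\kappa(1-\beta)/4$ (Theorem~\ref{th:tight}). At $\epsilon=\kappa(1-\beta)/4$, recovery is impossible in general (Theorem~\ref{th:impossible}).
\end{enumerate}
Section~\ref{sec:back} gives the setting and the earlier guarantees. Section~\ref{sec:model} proves the first two results, and Section~\ref{sec:tight} proves the third.

\paragraph{Notation}
We write $m_j=M(:,j)$, $w_t=W(:,t)$ and $\|M\|_1=\max_j\|m_j\|_1$. The symbols $e$ and $e_k$ stand for the all-ones vector and the $k$th unit vector, and $\otimes$ is the Kronecker product. Tuples denote column vectors, and inequalities between vectors are entrywise. For a vector $x$ and an index set $\cA$, we let $x(\cA)=\sum_{i\in\cA}x_i$. A matrix is column stochastic if it is nonnegative and its columns sum to one.

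\section{Separable and Smooth Separable NMF}\label{sec:back}

Let $\kappa(W)$ be the smallest $\ell_1$ distance between a column of $W$ and the convex cone generated by the other columns. By linear programming duality, this distance for column $t$ equals
\begin{equation}\label{eq:dual}
\max\{\,y^\top w_t \ : \ \|y\|_\infty\le1,\ \ y^\top w_k\le0\text{ for all }k\ne t\,\}.
\end{equation}
We use the data model of~\cite{PLNG}.

\begin{assumption}\label{as:model}
$M=WH+N$, where $r\ge2$, $\kappa:=\kappa(W)>0$, $H$ is column stochastic and $\|N\|_1\le\epsilon$. Each cluster $\cS_t=\{j: H(:,j)=e_t\}$ has size $p_t\ge1$. For some $\beta\in[0,1)$, we have $H(t,j)\le\beta$ for all $t$ and all $j\notin\cS:=\bigcup_k\cS_k$.
\end{assumption}

In particular, $H(t,j)\le\beta$ for every $j\notin\cS_t$. We put $p_M=\max_tp_t$ and $\tilde r=\sum_t1/p_t$, so that $p_M\tilde r\ge r$.

\begin{assumption}\label{as:norm}
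$W$ is column stochastic. Consequently, $\kappa\le1$.
\end{assumption}

This normalization is explicit in~\cite{GL}. It is implicit in~\cite{PLNG}, whose proofs use $\kappa\le1$ and a lemma from~\cite{GL} on normalized data. Remark~\ref{rem:norm} shows that it cannot simply be dropped for the model of~\cite{PLNG}. The tightened model of Section~\ref{sec:tight} does not need it.

\subsection{Guarantees for SNMF}

Arora et al.~\cite{AGKM} detect nearly pure columns by their \emph{robust loner} test: discard the columns near a candidate, and check whether the candidate is far from the convex hull of the rest. Self-dictionary methods~\cite{BRRT,GL} instead look for a matrix $X$ with few nonzero rows such that $M\approx MX$. Gillis and Luce~\cite{GL} minimize a positive linear function of $\diag(X)$ subject to
\begin{equation}\label{eq:feas}
\|M-MX\|_1\le2\epsilon,\qquad 0\le X(i,j)\le X(i,i)\le1\quad\text{for all }i,j.
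\end{equation}
When $p_M=1$, they recover $\cS$ for $\epsilon<\kappa(1-\beta)/20$, and for $\epsilon<\kappa(1-\beta)/15$ after tuning the tolerance. In the presence of duplicates, postprocessing~\cite{Gil,GL,Miz} returns one column per basis vector with error $O(r\epsilon/\kappa)$. It needs no margin, but it does not identify $\cS$.

Fu et al.~\cite{Fu} allow repeated pure columns under a margin condition. They show that the nonconvex problem of minimizing the number of nonzero rows selects one pure column per cluster. In a different setting, that of topic models with random sampling, Bing et al.~\cite{BBW} estimate all the anchor words and their partition.

\subsection{The Convex Model for SSNMF}

For $1<q<\infty$, consider
\begin{equation}\label{eq:model}
\min_{X\in\mathbb R^{n\times n}}\ \sum_{i=1}^nX(i,i)^q\quad\text{subject to }\eqref{eq:feas}.
\end{equation}
The model of~\cite{PLNG} is the case $q=2$. The feasible set is compact and contains the identity, and the optimal diagonal is unique by strict convexity. The guarantee that we improve is stated as follows.

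\begin{theorem}[{\cite[Theorem~4]{PLNG}}]\label{th:old}
In the above setting, let $X^*$ solve~\eqref{eq:model} with $q=2$. If
\[
\epsilon<\frac{\kappa(1-\beta)}{18\,p_M^2\,\tilde r},
\]
then thresholding $\diag(X^*)$ yields $\cS$, and clustering the selected columns yields $W$ with error at most $\epsilon$.
\end{theorem}

We know of no later improvement of this bound. Our proofs do not use it.

\section{Sharp Recovery Guarantees for the Convex Model}\label{sec:model}

Assumptions~\ref{as:model} and~\ref{as:norm} hold in this section, except in Remark~\ref{rem:norm}. We set
\begin{equation}\label{eq:const}
c=\frac{2(1+\kappa\beta)}{\kappa(1-\beta)},\qquad
C=c+4=\frac{2(1+2\kappa-\kappa\beta)}{\kappa(1-\beta)},\qquad
\delta=\frac{C\epsilon}{1-C\epsilon},\qquad q'=\frac q{q-1}.
\end{equation}

\subsection{Reduction to the Diagonal}

A vector $z\in\mathbb R^n_+$ is a \emph{representation} of column $j$ if $\|m_j-Mz\|_1\le2\epsilon$. The representations of $j$ form a convex set that contains $e_j$. We call $z\ge0$ \emph{ideal} for $j$ if it is supported on $\cS$ and $z(\cS_k)=H(k,j)$ for all $k$. An ideal vector is a representation, since $m_j-Mz=N(:,j)-Nz$ and $e^\top z=1$.

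A vector $x$ \emph{covers} $j$ if $j$ has a representation $z\le x$. We call $x\in[0,1]^n$ \emph{feasible} if it covers every column. The next lemma shows that~\eqref{eq:model} amounts to minimizing $\sum_ix_i^q$ over the feasible vectors. Part (b) is known~\cite{Gil,GL}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] A vector is feasible if and only if it is the diagonal of a matrix satisfying~\eqref{eq:feas}.
\item[(b)] If $\epsilon<1$, every representation satisfies $e^\top z\le1+4\epsilon/(1-\epsilon)$.
\item[(c)] Let $z$ represent $j$, let $\lambda\in[0,1]$, and let $x\ge(1-\lambda)z$ satisfy
\[
(1-\lambda)z(\cS_k)+\lambda H(k,j)\le x(\cS_k)\quad\text{for all }k.
\]
Then $(1-\lambda)z+\lambda z^0\le x$ for some $z^0$ that is ideal for $j$, so $x$ covers $j$. In particular, $x\ge0$ covers $j$ if $H(k,j)\le x(\cS_k)$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
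(a) If $X$ satisfies~\eqref{eq:feas}, then $X(:,j)\le\diag(X)$ represents $j$. Conversely, let $x$ be feasible and let $z\le x$ represent $j$. Since $z_j\le x_j\le1$, some convex combination of $z$ and $e_j$ has $j$th entry $x_j$. It represents $j$ and is at most $x$. Take it as $X(:,j)$.

(b) We have $|e^\top m_i-1|\le\epsilon$ for all $i$. Hence $(1-\epsilon)e^\top z\le e^\top Mz\le e^\top m_j+2\epsilon\le1+3\epsilon$.

(c) The case $\lambda=0$ is trivial. Otherwise, $v=(x-(1-\lambda)z)/\lambda$ is nonnegative and $v(\cS_k)\ge H(k,j)$ for all $k$. Obtain $z^0$ by scaling $v$ down on each $\cS_k$ and setting it to zero outside $\cS$. The last claim is the case $\lambda=1$.
\end{proof}

\subsection{Recovery Guarantees}

Throughout this subsection we assume that
\begin{equation}\label{eq:cond}
\epsilon\le\frac1{C\,(p_M+q'+1)}.
\end{equation}
Then $\delta\le\delta_0:=1/(p_M+q')<1/2$. Bernoulli's inequality gives $(1-\delta_0)^{q'}>1-q'\delta_0=p_M\delta_0$, and so
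\begin{equation}\label{eq:gap}
\delta\ \le\ \frac1{p_M+q'}\ <\ \frac{(1-\delta)^{q'}}{p_M}.
\end{equation}

The analysis in~\cite{PLNG} compares the optimal value with that of one feasible point, which adds up the losses of all the clusters. We perturb one cluster at a time. The argument has four steps.
\begin{itemize}
\item Lemma~\ref{lem:mass}: each cluster has weight at least $1-\delta$. This sharpens~\cite[Lemma~3]{PLNG}.
\item Lemma~\ref{lem:local}: a column that needs all the weight of a cluster needs at most $\delta$ from outside it.
\item Lemma~\ref{lem:upper}: the optimal weight of a mixed column is therefore at most $\delta$.
\item Lemma~\ref{lem:lower}: weight can be moved inside a cluster, so no pure column has small optimal weight.
\end{itemize}

\begin{lemma}\label{lem:mass}
Every feasible $x$ satisfies $x(\cS_t)\ge1-\frac{c\epsilon}{1-C\epsilon}\ge1-\delta$ for all $t$.
\end{lemma}

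\begin{proof}
By~\eqref{eq:dual} and scaling, there is $y$ with $\|y\|_\infty\le1$, $y^\top w_t=\kappa$ and $y^\top w_k\le0$ for $k\ne t$. Let
\[
u=\frac{1-\epsilon}{1+\kappa\beta}\,(y+e)-e .
\]
The entries of $y+e$ lie in $[0,2]$, so $\|u\|_\infty\le1$. For $i\notin\cS_t$, we have $(y+e)^\top WH(:,i)\le1+\kappa\beta$. Thus $u^\top WH(:,i)\le-\epsilon$ and $u^\top m_i\le0$. For $i\in\cS_t$, the identity $(1+\kappa)/(1+\kappa\beta)=1+2/c$ gives
\[
u^\top m_i\ge(1-\epsilon)\Big(1+\frac2c\Big)-1-\epsilon=\frac2c\big(1-(c+1)\epsilon\big)\ge\frac2c(1-C\epsilon)>0 .
\]
Choose $j\in\cS_t$ that maximizes $u^\top m_j$, and a representation $z\le x$ of $j$. Then
\[
2\epsilon\ge u^\top(m_j-Mz)\ge\big(1-x(\cS_t)\big)\,u^\top m_j ,
\]
and the claim follows.
\end{proof}

Given a feasible $x$, we say that column $j$ is \emph{attached} to cluster $t$ if $H(t,j)\ge x(\cS_t)$. Mixed columns may be attached when $\beta$ is close to one. A column attached to no cluster is \emph{free}.

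\begin{lemma}\label{lem:local}
Let $x$ be feasible and let $j$ be attached to $t$. Then $j$ has a representation $z\le x$ with $e^\top z-z(\cS_t)\le\delta$. We call it a \emph{local} representation.
\end{lemma}

\begin{proof}
Let $\bar z\le x$ represent $j$. Since $\bar z(\cS_t)\le x(\cS_t)\le H(t,j)$, there is $\lambda\in[0,1]$ with
\[
(1-\lambda)\bar z(\cS_t)+\lambda H(t,j)=x(\cS_t).
\]
By Lemmas~\ref{lem:basic}(b) and~\ref{lem:mass},
\begin{align*}
\mu&:=(1-\lambda)\big(e^\top\bar z-\bar z(\cS_t)\big)+\lambda\big(1-H(t,j)\big)\\
&=(1-\lambda)(e^\top\bar z-1)+1-x(\cS_t)\ \le\ \frac{4\epsilon}{1-\epsilon}+\frac{c\epsilon}{1-C\epsilon}\ \le\ \delta .
\end{align*}
For $k\ne t$, it follows that $(1-\lambda)\bar z(\cS_k)+\lambda H(k,j)\le\mu\le\delta\le1-\delta\le x(\cS_k)$. Lemma~\ref{lem:basic}(c) now provides a representation $z=(1-\lambda)\bar z+\lambda z^0\le x$. Its weight outside $\cS_t$ is $\mu$.
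\end{proof}

\begin{lemma}\label{lem:upper}
The optimal diagonal $x$ of~\eqref{eq:model} satisfies $x_i\le\delta$ for all $i\notin\cS$.
\end{lemma}

\begin{proof}
Replace $x_i$ by $\min(x_i,\delta)$ for all $i\notin\cS$. The free columns remain covered by Lemma~\ref{lem:basic}(c), and the attached columns by their local representations. The new vector is feasible and at most $x$, so it equals $x$ by optimality.
\end{proof}

\begin{lemma}\label{lem:lower}
The optimal diagonal $x$ of~\eqref{eq:model} satisfies $x_i\ge(1-\delta)^{q'}/p_t$ for all $t$ and all $i\in\cS_t$.
\end{lemma}

\begin{proof}
Let $\theta=(1-\delta)^{q'}/p_t$, so that $\delta<\theta\le1/p_t$ by~\eqref{eq:gap}. Suppose that $\cA=\{i\in\cS_t:x_i<\theta\}$ is nonempty, and let $\pi$ be the uniform probability vector on $\cA$. For small $\lambda>0$, define $x'\in[0,1]^n$ by
\[
x'_i=(1-\lambda)x_i+\lambda\pi_i\quad(i\in\cS_t),\qquad x'_i=x_i\quad(i\notin\cS_t).
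\]
The entries in $\cA$ increase, because $x_i<1/p_t\le\pi_i$ there. The other entries in $\cS_t$ stay at least $(1-\lambda)\theta\ge\delta$. Hence
\begin{equation}\label{eq:keep}
x'_i\ge\min(x_i,\delta)\quad\text{for all }i.
\end{equation}
We check that $x'$ covers every column $j$, where ``free'' and ``attached'' refer to $x$.
\begin{itemize}
\item If $j$ is free, then $H(k,j)<x(\cS_k)$ for all $k$. These inequalities persist for $x'$ when $\lambda$ is small, and Lemma~\ref{lem:basic}(c) applies.
\item If $j$ is attached to $k\ne t$, its local representation is at most $x'$. This follows from $x'=x$ on $\cS_k$, and from~\eqref{eq:keep} elsewhere.
\item If $j$ is attached to $t$, let $z$ be its local representation. Then $(1-\lambda)z\le x'$ and
\[
(1-\lambda)z(\cS_t)+\lambda H(t,j)\le(1-\lambda)x(\cS_t)+\lambda=x'(\cS_t).
\]
For $k\ne t$, we have $z(\cS_k)\le\delta$ and $H(k,j)\le1-x(\cS_t)\le\delta$, while $x'(\cS_k)\ge1-\delta\ge\delta$. So Lemma~\ref{lem:basic}(c) applies again.
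\end{itemize}
Thus $x'$ is feasible for all small $\lambda>0$, and the derivative of the objective at $\lambda=0$ is nonnegative. This is the second inequality in the chain
\[
\theta^{q-1}>\frac1{|\cA|}\sum_{i\in\cA}x_i^{q-1}\ \ge\ \sum_{i\in\cS_t}x_i^q\ \ge\ \frac{x(\cS_t)^q}{p_t^{q-1}}\ \ge\ \frac{(1-\delta)^q}{p_t^{q-1}}=\theta^{q-1}.
\]
The third is Jensen's inequality and the fourth is Lemma~\ref{lem:mass}. This contradiction shows that $\cA$ is empty.
\end{proof}

We can now state the improved guarantee.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:model} and~\ref{as:norm} hold, let $1<q<\infty$, and let $X^*$ solve~\eqref{eq:model}. Assume~\eqref{eq:cond}, which for $q=2$ reads
\[
\epsilon\le\frac{\kappa(1-\beta)}{2(1+2\kappa-\kappa\beta)(p_M+3)} .
\]
Then
\[
\{j:X^*(j,j)>\delta\}\ =\ \Big\{j:X^*(j,j)>\frac1{p_M+q'}\Big\}\ =\ \cS .
\]
Two indices $i,j\in\cS$ are in the same cluster if and only if $\|m_i-m_j\|_1\le2\epsilon$. The matrix $\tilde W$ of cluster averages satisfies $\|W-\tilde W\|_1\le\epsilon$, up to the order of its columns.
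\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower} and from~\eqref{eq:gap}. Pure columns of one cluster are within distance $2\epsilon$ of each other. Those of different clusters are at distance at least $\kappa-2\epsilon$. This exceeds $2\epsilon$, since $C\ge2/\kappa$ and~\eqref{eq:cond} give $\epsilon<\kappa/6$. Finally, an average of noise vectors has norm at most $\epsilon$.
\end{proof}

For $q=2$, the denominator in Theorem~\ref{th:main} is at most $24p_M$. The admissible noise is therefore larger than in Theorem~\ref{th:old} by a factor of at least $\frac34p_M\tilde r\ge\frac34r$. The factor is at least $\frac34p_M$ if some cluster is a singleton. Note also that the threshold $\delta$ involves neither the rank nor the cluster sizes.

\subsection{Tightness of the Guarantees}

The loss of a factor $p_M$ already occurs with two clusters of equal size. For $s\in[0,1]$, let
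\begin{equation}\label{eq:v}
v(s)=\tfrac12(1-s,\ s,\ 1),\qquad y(s)=(1,\ -1,\ 2s-1).
\end{equation}
Then $\|v(s)-v(s')\|_1=|s-s'|$ and $y(s')^\top v(s)=s'-s$. By~\eqref{eq:dual}, the distance from $v(s)$ to the ray generated by $v(s')$ is also $|s-s'|$.

\begin{example}\label{ex:mid}
Let $M$ consist of $p$ copies of $w_1=v(0)$, $p$ copies of $w_2=v(\kappa)$, and the midpoint $m_n=(w_1+w_2)/2$. Here $N=0$ and $\beta=1/2$. Take $\frac{\kappa}{4(p+1)}\le\epsilon\le\frac\kappa4$, and put $D=2\epsilon/\kappa$ and $\alpha=2(1-D)/(2p+1)$.

Testing the residuals against $y(\kappa)$ and $-y(0)$ shows that every representation of $w_t$ satisfies $z(\cS_t)+z_n/2\ge1-D$. Hence every feasible $x$ satisfies $e^\top x\ge2(1-D)=n\alpha$.

The vector $\alpha e$ is feasible. To represent $w_1$, put weight $\alpha$ on each index of $\cS_1\cup\{n\}$, and spread the weight $D-\alpha/2\in[0,p\alpha]$ evenly over $\cS_2$. This produces $(1-D)w_1+Dw_2$, which is at distance $2\epsilon$ from $w_1$. The case of $w_2$ is symmetric, and $e/n\le\alpha e$ represents $m_n$.

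By Jensen's inequality, $\alpha e$ is the optimal diagonal for every objective $\sum_i\phi(X(i,i))$ with $\phi$ increasing and strictly convex. It carries no information about $\cS$.
\end{example}

A finer construction matches the constant $C$ as well.

\begin{theorem}\label{th:sharp}
Fix $\kappa\in(0,1]$, $\beta\in(0,1)$, $1<q<\infty$ and $\eta>0$. There is $\epsilon_0>0$ with the following property. For every integer $p\ge1$ and every $\epsilon$ with
\[
\frac{1+\eta}{Cp}\le\epsilon\le\epsilon_0,
\]
there is an instance of Assumptions~\ref{as:model} and~\ref{as:norm}, with $p_M=p$ and $r=2\lceil1/\beta\rceil+2$, for which the optimal diagonal of~\eqref{eq:model} is larger at some mixed column than at some pure column.
\end{theorem}

\begin{proof}
Let $L=\lceil1/\beta\rceil\ge2$. Fix an integer $\nu\ge3$ with $1-3/(\beta\nu)>1/(1+\eta)$, and let $\omega=1-2/\nu$. We first build a matrix $M'$, independent of $p$, in which a mixed column receives a weight close to $C\epsilon$. Asymptotic notation refers to $\epsilon\to0$ with $\kappa,\beta,q,\nu$ fixed.

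\emph{Step 1: the basis.} Identify $\mathbb R^{L^2}$ with the functions on an $L\times L$ grid. Let $u$, $f_i$ and $g_i$ be the uniform probability vectors on the grid, on its $i$th row and on its $i$th column. Set
\[
a=\frac{(1,\ \kappa,\ 0)}{1+\kappa},\qquad b=\frac{(1-\kappa\beta,\ \kappa,\ \kappa)}{1+2\kappa-\kappa\beta}.
\]
The columns of $W'$ are $w_1=(1,0,0)\otimes u$ and the vectors $a\otimes f_i$ and $b\otimes g_i$ for $1\le i\le L$.

We claim that $\kappa(W')=\kappa$. Taking $y=(\kappa,-1,-1)\otimes e$ in~\eqref{eq:dual} shows that $w_1$ is at distance at least $\kappa$ from the cone of the other columns. The point $(1+\kappa)a\otimes u$ of that cone attains this distance. For $a\otimes f_i$, take $y=e\otimes\sigma$, where $\sigma$ is $1$ on row $i$ of the grid and $-1$ elsewhere. Its inner product with $a\otimes f_i$ is $1$. With every other column of $W'$, it is $-1$ or $(2-L)/L\le0$. So $a\otimes f_i$ is at distance at least $1$ from the cone of the others. The same argument applies to $b\otimes g_i$.

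\emph{Step 2: the data.} The cluster $\cS_1$ consists of $m_1=(1,0,\epsilon)\otimes u$ and of $\nu-1$ copies of $(1,0,-\epsilon)\otimes u$. Every other column of $W'$ appears once, without noise. There are two noiseless mixed columns,
\[
m_{j_a}=\beta w_1+(1-\beta)\,a\otimes u=\frac{(c,2,0)}{c+2}\otimes u,\qquad
m_{j_b}=\beta w_1+(1-\beta)\,b\otimes u=\frac{(c,2,2)}{C}\otimes u .
\]
Their nonzero mixing weights are $\beta$ and $(1-\beta)/L\le\beta$. Let $x$ be the optimal diagonal for this matrix $M'$. For small $\epsilon$, the matrix $M'$ satisfies~\eqref{eq:cond}, so Lemmas~\ref{lem:mass}--\ref{lem:lower} apply.

\emph{Step 3: an upper bound on $x(\cS_1)$.} Let $s=1-\omega c\epsilon$. Obtain $x'$ from $x$ by setting the entries in $\cS_1$ to $s/\nu$, and the entries $j_a$ and $j_b$ to $\delta$. We show that $x'$ is feasible for small $\epsilon$.

All modified entries are at least $\delta$. Each pure column outside $\cS_1$ is attached to its singleton cluster, so its local representation is at most $x'$. The mixed columns are covered because $x'(\cS_k)\ge1-\delta\ge\beta$ for all $k$.

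For the columns in $\cS_1$, put weight $s/\nu$ on each index of $\cS_1$, which produces $s(1,0,-\omega\epsilon)\otimes u$. To represent $m_1$, add the weight $\omega C\epsilon\le\delta$ on $j_b$. To represent the other columns, add instead the weight $\omega(c+2)\epsilon\le\delta$ on $j_a$. The respective residuals are
\[
\epsilon\,\big(0,\ -2\omega,\ 1-\omega(2-s)\big)\otimes u\qquad\text{and}\qquad\epsilon\,\big(0,\ -2\omega,\ s\omega-1\big)\otimes u .
\]
Both have norm $(1+\omega+o(1))\epsilon<2\epsilon$. So $x'$ is feasible.

Jensen's inequality and the optimality of $x$ give $\nu^{1-q}x(\cS_1)^q\le\nu^{1-q}s^q+2\delta^q$. Since $q>1$, we have $\delta^q=o(\epsilon)$, and therefore
\begin{equation}\label{eq:deficit}
1-x(\cS_1)\ge\omega c\epsilon-o(\epsilon).
\end{equation}
With Lemma~\ref{lem:mass}, this gives $x(\cS_1)=1+o(1)$. Lemma~\ref{lem:lower}, applied to the other $\nu-1$ indices of $\cS_1$, then gives $x_1\le1/\nu+o(1)$.

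\emph{Step 4: a lower bound on $x_{j_b}$.} Let $y=(2/c,-1,\beta)\otimes e$. Since $c\ge2$, we have $\|y\|_\infty\le1$. Moreover,
\[
y^\top w_1=\frac2c,\qquad y^\top m_{j_a}=0,\qquad y^\top m_{j_b}=\frac{2\beta}C .
\]
The last two numbers are smaller than $\beta\,y^\top w_1$. Hence $y^\top(a\otimes f_i)=y^\top(a\otimes u)<0$, and likewise $y^\top(b\otimes g_i)<0$. On $\cS_1$, we have $y^\top m_i=2/c\pm\beta\epsilon>0$. If $z\le x$ represents column $1$, then
\begin{align*}
2\epsilon\ \ge\ y^\top(m_1-M'z)
&\ge\frac2c+\beta\epsilon-x(\cS_1)\Big(\frac2c-\beta\epsilon\Big)-2\beta\epsilon x_1-\frac{2\beta}Cx_{j_b}\\
&=\frac2c\big(1-x(\cS_1)\big)+\beta\epsilon\big(1+x(\cS_1)-2x_1\big)-\frac{2\beta}Cx_{j_b}\\
&\ge2\omega\epsilon+2\beta\epsilon\Big(1-\frac1\nu\Big)-o(\epsilon)-\frac{2\beta}Cx_{j_b}.
\end{align*}
Thus
\begin{equation}\label{eq:large}
x_{j_b}\ge C\epsilon\Big(1-\frac1\nu-\frac2{\beta\nu}-o(1)\Big).
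\end{equation}
By the choice of $\nu$, there is $\epsilon_0\in(0,1/(C\nu)]$ such that $x_{j_b}>C\epsilon/(1+\eta)$ for $0<\epsilon\le\epsilon_0$.

\emph{Step 5: the large cluster.} Add a new coordinate and $p$ copies of its unit vector:
\[
M=\begin{pmatrix}M'&0\\0&e^\top\end{pmatrix},\qquad W=\begin{pmatrix}W'&0\\0&1\end{pmatrix}.
\]
Then $\kappa(W)=\kappa$. Also $p_M=p$, because $p\ge(1+\eta)/(C\epsilon_0)>\nu$. The two blocks have disjoint supports, so a representation of a column remains one when its weights on the other block are set to zero. The problem therefore splits in two. The optimal diagonal is $x$ on the first block, and has the constant value $(1-2\epsilon)/p$ on the second. Finally, $x_{j_b}>C\epsilon/(1+\eta)\ge1/p>(1-2\epsilon)/p$.
\end{proof}

Say that model~\eqref{eq:model} \emph{separates} an instance if its optimal diagonal is larger at every pure column than at every mixed column. Let $\epsilon^*_q(\kappa,\beta,p)$ be the supremum of the $\bar\epsilon$ such that it separates all instances with the given $\kappa$ and $\beta$, with $p_M\le p$ and with $\epsilon\le\bar\epsilon$. Theorems~\ref{th:main} and~\ref{th:sharp} together give the following.

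\begin{corollary}\label{cor:limit}
For all $\kappa\in(0,1]$, $\beta\in(0,1)$ and $1<q<\infty$,
\[
\lim_{p\to\infty}\ p\,\epsilon_q^*(\kappa,\beta,p)=\frac{\kappa(1-\beta)}{2(1+2\kappa-\kappa\beta)} .
\]
\end{corollary}

\begin{remark}[Weight of the mixed columns]
Lemma~4 of~\cite{PLNG} bounds the optimal weight of a mixed column by $1-\gamma$ when all clusters have weight at least $\gamma$. With Lemma~\ref{lem:mass}, this would give $x_{j_b}\le(c+o(1))\epsilon$, which contradicts~\eqref{eq:large} for large $\nu$. That lemma therefore needs a correction, and the term $4\epsilon/(1-\epsilon)$ in the proof of Lemma~\ref{lem:local} supplies it.
\end{remark}

\begin{remark}[Normalization]\label{rem:norm}
Without Assumption~\ref{as:norm}, no positive bound on $\epsilon$ in terms of $\kappa$, $\beta$ and the $p_t$ ensures separation. Take $q=2$, $w_1=(0,\frac1{2\epsilon},1)$, $w_2=(1,1,0)$, $w_3=(-1,1,0)$ and
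\[
M=\big[w_1,\ w_2,\ w_2,\ w_2,\ w_3,\ \tfrac12w_1+\tfrac14(w_2+w_3)\big].
\]
Here $\kappa=1$ and $\beta=1/2$. Parts (a) and (c) of Lemma~\ref{lem:basic} remain valid. The vector $x^0=(\frac45,\frac13,\frac13,\frac13,1,\frac25)$ covers $w_1$, through the point $(1-2\epsilon)w_1+\frac12(w_2+w_3)$, and it covers the other columns by part (c).

The third and first coordinates show that $x_1+x_6/2$, $x_2+x_3+x_4$ and $x_5$ are at least $1-2\epsilon$ for every feasible $x$. At $\epsilon=0$, the minimum-norm solution of these inequalities is $x^0$. So the optimal diagonal tends to $x^0$ as $\epsilon\to0$, and $x^0_6>x^0_2$.
\end{remark}

\section{A Tightened Convex Model with Optimal Robustness}\label{sec:tight}

Model~\eqref{eq:model} fails because a pure column can spend its tolerance $2\epsilon$ on a small weight placed on a distant column. That weight competes with entries of size $1/p_M$. We prevent this by making the tolerance proportional to the weight placed on distant columns.

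\subsection{The Model}

For a radius $\tau\ge0$, let $\cF_j=\{i:\|m_i-m_j\|_1>\tau\}$. Consider
\begin{equation}\label{eq:new}
\begin{aligned}
\min_{X\in\mathbb R^{n\times n}}\ \|\diag(X)\|_2^2\quad\text{subject to}\quad
&X^\top e=e,\qquad0\le X(i,j)\le X(i,i)\quad\text{for all }i,j,\\
&\Big\|\sum_{i\in\cF_j}X(i,j)\,(m_j-m_i)\Big\|_1\le\tau\sum_{i\in\cF_j}X(i,j)\quad\text{for all }j.
\end{aligned}
\end{equation}
The sets $\cF_j$ are computed from the data. Hence~\eqref{eq:new} is a convex quadratic program with $O(n^2+mn)$ variables and linear constraints, like the model of~\cite{PLNG}. By the triangle inequality, its constraints imply $\|M-MX\|_1\le\tau$. For $\tau=2\epsilon$, it is therefore a tightening of that model, and its only inputs are $M$ and $\epsilon$.

The new constraint combines two known ideas. Asking whether $m_j$ can be approximated by distant columns alone is the robust loner test of~\cite{AGKM}. We use it with an exclusion radius of order $\epsilon$ in place of $\epsilon/\kappa$. Scaling a constraint by the weight given to it is the homogenization used in disjunctive programming~\cite{Bal}.

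\subsection{Recovery Guarantees}

We first extend to convex hulls a margin estimate from~\cite{GL}.

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{as:model}, for every $j\in\cS_t$, the distance from $m_j$ to the convex hull of $\{m_i:i\notin\cS_t\}$ is at least $\kappa(1-\beta)-2\epsilon$.
\end{lemma}

\begin{proof}
A point of this hull is within $\epsilon$ of $Wh$ for some $h\ge0$ with $h_t\le\beta$. Moreover, $\|m_j-w_t\|_1\le\epsilon$ and
\[
\|w_t-Wh\|_1=(1-h_t)\Big\|w_t-\sum_{k\ne t}\frac{h_k}{1-h_t}w_k\Big\|_1\ge(1-\beta)\kappa.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:tight}
Let Assumption~\ref{as:model} hold with
\[
\epsilon<\frac{\kappa(1-\beta)}4 .
\]
Take $\tau=2\epsilon$, or any $\tau$ with $2\epsilon\le\tau<\kappa(1-\beta)-2\epsilon$. Then every optimal solution of~\eqref{eq:new} satisfies $X^*(i,:)=0$ for $i\notin\cS$, and, for $j\in\cS_t$,
\[
X^*(i,j)=\begin{cases}1/p_t&\text{if }i\in\cS_t,\\0&\text{otherwise.}\end{cases}
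\]
Thus the nonzero rows of $X^*$ give $\cS$, the diagonal blocks of $X^*(\cS,\cS)$ give the clusters, and the trace of $X^*$ is $r$. For $j\in\cS_t$, the vector $MX^*(:,j)$ is the average of cluster $t$, which is within $\epsilon$ of $w_t$.
\end{theorem}

\begin{proof}
Columns of one cluster are within $2\epsilon\le\tau$ of each other. By Lemma~\ref{lem:margin}, a column in $\cS_t$ is at distance more than $\tau$ from every column outside $\cS_t$. Hence $\cF_j$ is the complement of $\cS_t$ for $j\in\cS_t$, and $\cF_j\supseteq\cS$ for $j\notin\cS$.

As in~\cite{PLNG}, define $X^0(i,:)=H(t,:)/p_t$ for $i\in\cS_t$, and $X^0(i,:)=0$ for $i\notin\cS$. This matrix is column stochastic, and $X^0(i,j)\le X^0(i,i)$. For $j\in\cS$, both sides of the last constraint of~\eqref{eq:new} vanish. For $j\notin\cS$, that constraint reads $\|m_j-MX^0(:,j)\|_1\le\tau$, which holds because $X^0(:,j)$ is ideal for $j$. So $X^0$ is feasible, and its objective value is $\tilde r$.

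Now let $X$ be feasible and let $j\in\cS_t$. Suppose that $\sum_{i\in\cF_j}X(i,j)>0$. Dividing the last constraint by this sum puts $m_j$ within $\tau$ of the convex hull of $\{m_i:i\notin\cS_t\}$, contrary to Lemma~\ref{lem:margin}. So $X(:,j)$ is a probability vector supported on $\cS_t$, and $x=\diag(X)$ satisfies $x(\cS_t)\ge1$. Therefore
\[
\|x\|_2^2\ge\sum_t\frac{x(\cS_t)^2}{p_t}+\sum_{i\notin\cS}x_i^2\ge\tilde r .
\]
At an optimum both inequalities are equalities, which forces $x_i=1/p_t$ on $\cS_t$ and $x_i=0$ outside $\cS$. The rows outside $\cS$ then vanish. For $j\in\cS_t$, the $p_t$ entries $X(i,j)$ with $i\in\cS_t$ are at most $1/p_t$ and sum to one, so they all equal $1/p_t$.
\end{proof}

The proof also shows that $n$ separate loner tests with radius $\tau$ identify $\cS$ under the same condition. The next result shows that no method, efficient or not, allows more noise.

\begin{theorem}\label{th:impossible}
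Let $\beta\in(0,1)$, $0<\kappa\le2/(3-\beta)$ and $\epsilon=\kappa(1-\beta)/4$. There is a matrix $M$ with two decompositions that satisfy Assumptions~\ref{as:model} and~\ref{as:norm} with the same $r,\kappa,\beta,\epsilon$, but that have different sets $\cS$. All the clusters can be taken arbitrarily large.
\end{theorem}

\begin{proof}
Let $L=\lceil1/\beta\rceil$ and $u=e/L\in\mathbb R^L$, and recall~\eqref{eq:v}. The bound on $\kappa$ means that $\kappa+2\epsilon\le1$. For $s\in\{0,2\epsilon\}$, define the column-stochastic matrix
\[
W^{(s)}=\big[\,v(s)\otimes u,\ \ v(s+\kappa)\otimes e_1,\ \dots,\ v(s+\kappa)\otimes e_L\,\big].
\]
In~\eqref{eq:dual}, the vector $y(s+\kappa)\otimes e$ shows that the first column is at distance at least $\kappa$ from the cone of the others. Their average attains this distance. The vectors $e\otimes(2e_i-e)$ give distance at least $1$ for the remaining columns. So $\kappa(W^{(s)})=\kappa$.

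The probability vector $h=(\beta,\frac{1-\beta}L,\dots,\frac{1-\beta}L)$ has largest entry $\beta$, and $W^{(s)}h=v(s+4\epsilon)\otimes u$. Let $M$ consist of the following columns.
\begin{itemize}
\item Any positive numbers of copies of $v(\epsilon)\otimes u$ and of each $v(\kappa+\epsilon)\otimes e_i$. For both values of $s$, these are pure columns with noise $\epsilon$.
\item The column $v(5\epsilon)\otimes u$. For both values of $s$, it is a mixed column with weights $h$ and noise $\epsilon$.
\item The column $v(3\epsilon)\otimes u$. For $s=0$, it is a mixed column with weights $h$ and noise $\epsilon$. For $s=2\epsilon$, it is a pure column with noise $\epsilon$.\qedhere
\end{itemize}
\end{proof}

\subsection{Discussion of the Guarantees}

\paragraph{Comparison}
The three guarantees allow a noise level of $\kappa(1-\beta)$ divided by the quantities below. The last column uses the sizes that~\cite{PLNG} gives as typical of a hyperspectral image.
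\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Result&Model&Divisor&$r=10$, $p_t=100$\\
\hline
Theorem~\ref{th:old} (from~\cite{PLNG})&\eqref{eq:model}, $q=2$&$18p_M^2\tilde r$&$18\,000$\\
Theorem~\ref{th:main}&\eqref{eq:model}, $q=2$&$2(1+2\kappa-\kappa\beta)(p_M+3)$&at most $618$\\
Theorem~\ref{th:tight}&\eqref{eq:new}&$4$&$4$\\
\hline
\end{tabular}
\end{center}
Even for $p_M=1$, Theorem~\ref{th:tight} allows more noise than the guarantee of~\cite{GL}.

\paragraph{Other norms}
Lemma~\ref{lem:margin} and Theorem~\ref{th:tight} hold, with the same proofs, if any other norm is used to define $\epsilon$, $\kappa$ and~\eqref{eq:new}. In the Euclidean norm, $\kappa\ge\sigma_{\min}(W)$. The condition of Fu et al.~\cite{Fu} implies $\epsilon<\sigma_{\min}(W)(1-\beta)/4$. Under that condition, their nonconvex model selects one pure column per cluster, while the convex model~\eqref{eq:new} finds all of them.

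\paragraph{Arbitrary outliers}
Corollary~2 of~\cite{PLNG} treats outliers $B$ by replacing $\kappa$ with $\kappa([W,B])$, which a single outlier can make zero. If a bound on their number is known, no condition on their position is needed. It suffices to remove the isolated columns first, as Jin et al.~\cite{Jin} do before running the successive projection algorithm.

\begin{corollary}
Let Assumption~\ref{as:model} hold with $\epsilon<\kappa(1-\beta)/12$, and append at most $\ell<\min_tp_t$ arbitrary columns to $M$. Simultaneously delete all columns that have at most $\ell$ columns, themselves included, within distance $2\epsilon$. Solve~\eqref{eq:new} on the remaining matrix with $\tau=6\epsilon$. This yields $r$ clusters. Up to their order, the $t$th consists of $\cS_t$ and of outliers within $3\epsilon$ of $w_t$, and its average is within $2\epsilon$ of $w_t$.
\end{corollary}

\begin{proof}
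No pure column is deleted. A remaining outlier is within $2\epsilon$ of some original column $m_j$, hence within $3\epsilon$ of $WH(:,j)$. Assign it the weights $H(:,j)$. The remaining matrix then satisfies Assumption~\ref{as:model} with the same $W$ and $\beta$ and with noise level $3\epsilon$, so Theorem~\ref{th:tight} applies. A cluster that contains $k\le\ell<p_t$ outliers has its average within $(p_t+3k)\epsilon/(p_t+k)\le2\epsilon$ of $w_t$.
\end{proof}

\section{Conclusion}

For large clusters, the diagonal of the convex SSNMF model of~\cite{PLNG} separates pure from mixed columns up to a worst-case noise level asymptotic to $\kappa(1-\beta)/(2(1+2\kappa-\kappa\beta)p_M)$. The factor $p_M\tilde r$ in the earlier bound thus came from the analysis. The remaining factor $p_M$ comes from the model: changing the exponent of the objective does not remove it, while tightening the constraints does, and gives the optimal level $\kappa(1-\beta)/4$.

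Our results concern exact solutions of the constrained models. They do not cover the penalized least-squares variant used in the experiments of~\cite{PLNG}, and we have not tested~\eqref{eq:new} numerically. Designing a fast first-order method for it is a natural next step.

\end{document}
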